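# Limitations of One-Hidden-Layer Perceptron Surrogates for Gaussian Fredholm Equations on High-Dimensional Convex Domains

Claude

*Autonomous unpublished manuscript*

**Abstract** The influence of the domain on the model complexity of surrogate solutions of Fredholm equations with the normalized Gaussian kernel is investigated. A convex body is assigned an effective dimension $D$, which measures the spread of its normals. It equals the input dimension for cubes, balls, and a suitable affine image of every convex body. It is proven that for every exponent $A$ there is an $\mathcal L^2$-accuracy that one-hidden-layer networks with $D^A$ perceptrons cannot achieve, whatever their activation functions and weights. This holds on every convex body with sufficiently large $D$ and for the integral term of every bounded solution. The two assumptions are that this term is not negligible and that the width of the kernel is at least a fixed fraction of the ratio of volume to surface area. Neither can be dropped. For an equation with constant data on the $d$-dimensional cube, the number of ridge units needed for a small error $\varepsilon$ is shown to be $d^{\Theta(\ln(1/\varepsilon)/\ln\ln(1/\varepsilon))}$ for all sufficiently large $d$.

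**Keywords** Surrogate solutions of integral equations · Ridge functions · Model complexity · Lower bounds · Convex bodies

## 1 Introduction

Solutions of Fredholm equations of the second kind are expensive to evaluate, and feedforward networks have been used as their surrogate models [1, 2]. A theoretical study of such surrogates was begun by Gnecco, Kůrková and Sanguineti [3]. Kůrková [4] extended it to general computational units by means of the Maurey–Jones–Barron theorem [5]. For the Gaussian kernel and perceptrons, she obtained an error of order $d/\sqrt n$, where $d$ is the input dimension and $n$ the number of units, multiplied by a factor depending on the volume of the domain. She concluded that in high dimensions the domain may matter more than the type of units.

An upper bound cannot tell whether this effect is real. Moreover, the bound in [4] requires the product of the parameter of the equation, the height of the kernel and the volume of the domain to be smaller than one. In models of blurring or diffusion, the kernel is a narrow probability density, and in high dimensions this product is enormous, although the equation is well conditioned. On the whole space, such an equation is easy: if the data are a sum of $n$ bounded ridge functions, so is the solution. The question is on which bounded domains a comparable statement remains true.

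The same question arises for differential equations. Network approximability passes from data to solutions for several equations on the whole space [6, 7]. E and Wojtowytsch [6] showed that on a ball a solution can leave the Barron space, but this does not exclude good approximations by small networks. Exponential lower bounds on numbers of units are known from the study of depth separation [8–12], recently also for unrestricted weights and compactly supported measures [11, 12]. They concern particular functions under particular measures, and they use rotational symmetry, product structure, or a measure designed for the purpose.

In this paper, we prove a lower bound that needs no symmetry of the domain and no special choice of the data. We assign to a convex body a number $D\in[1,d]$ describing in how many directions its boundary faces. We show that for every $A$ there is an accuracy, independent of the dimension and of the body, that $D^A$ arbitrary ridge functions cannot reach when $D$ is large. The result covers all bounded solutions apart from two degenerate situations: the kernel is so narrow that the boundary has almost no effect, or the integral term of the equation is negligible. In particular, for no sequence of convex bodies with $D\ge d^a$, $a>0$, are the Gaussian equations with constant data solvable within $\varepsilon$, uniformly in the width, by $C(\varepsilon)d^A$ perceptrons. On the cube, we determine the order of growth of the exponent for one such equation. This shows that the general bound cannot be made superpolynomial at a fixed accuracy.

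Several ingredients of the proof are known. Sums of ridge functions are annihilated by differential operators whose symbols vanish on the ridge directions [13]; the related low rank of their Hermite tensors is used, e.g., in [14]. We combine this fact with a dimension-free version of Holmgren's uniqueness argument [15]. The main new step is a theorem on tensor powers of normals of convex bodies. Its proof uses Hadwiger's integral formula for the Wills functional [16], an integrated form of the Minkowski relations for polytopes [17], and a partial-trace estimate suggested by the strong subadditivity of quantum entropy [18].

The paper has the following structure. Section 2 introduces the networks and Sect. 3 the equations and domains. In Sect. 4, we show that an accurate surrogate restricts the normals of the domain. In Sect. 5, we prove that convex bodies cannot satisfy these restrictions. Section 6 contains the main theorem and the example of the cube. Section 7 is a discussion.

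## 2 Approximation by Networks with Ridge Units

For a compact set $X\subset\mathbb R^d$ of volume $|X|>0$, we measure errors in the normalized $\mathcal L^2$-norm
$$\|v\|_X:=\Big(\frac1{|X|}\int_X v^2\Big)^{1/2},$$
and write $\|v-\mathcal A\|_X$ for the distance of $v$ from a set $\mathcal A$. By $P_V$ we denote the orthogonal projection onto a subspace $V$. Let $\mathcal R_{n,r}$ be the set of functions
$$F(x)=\sum_{i=1}^n g_i(P_{V_i}x),\tag{1}$$
where $V_1,\dots,V_n\subseteq\mathbb R^d$ are subspaces of dimensions at most $r$ and each $g_i$ is locally square integrable on $V_i$. The set $\mathcal R_n:=\mathcal R_{n,1}$ consists of sums of $n$ *ridge functions*. It contains the input–output functions of all one-hidden-layer networks with $n$ *perceptrons* having locally bounded measurable activation functions. The weights are unrestricted, and each unit may have its own activation function.

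We equip $\mathcal T^l:=(\mathbb R^d)^{\otimes l}$ with the Euclidean norm and put $\mathcal T^0:=\mathbb R$. The derivatives of order $l$ of a function $v$ form a symmetric tensor $\nabla^lv\in\mathcal T^l$. With a representation (1) we associate the spaces
$$H_l:=\operatorname{span}\{a^{\otimes l}\mid a\in V_1\cup\dots\cup V_n\},\qquad \dim H_l\le nr^l.\tag{2}$$
If the $g_i$ are smooth, then $\nabla^lF(x)\in H_l$ for all $x$.

A homogeneous polynomial $q$ of degree $l$ is identified with the symmetric tensor for which $q(\xi)=\langle q,\xi^{\otimes l}\rangle$. Then $q\perp H_l$ if and only if $q$ vanishes on all $V_i$. Since symmetrization is an orthogonal projection, $\|qq'\|\le\|q\|\,\|q'\|$.

Let $\gamma_\sigma(x):=(2\pi\sigma^2)^{-d/2}e^{-|x|^2/(2\sigma^2)}$ and $\gamma:=\gamma_1$. The function $q(\partial)\gamma/\gamma$ is a combination of Hermite polynomials with Gaussian $\mathcal L^2$-norm $\sqrt{l!}\,\|q\|$. Hence for every measurable $w$ with $|w|\le1$,
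$$\|q(\partial)\gamma\|_{\mathcal L^1}\le\sqrt{l!}\,\|q\|,\qquad \|\nabla^l(\gamma_\sigma*w)(x)\|\le\sqrt{l!}\,\sigma^{-l}.\tag{3}$$
Neither bound depends on $d$.

## 3 Fredholm Equations on Convex Domains

Let $X\subset\mathbb R^d$ be a *convex body*, i.e., a compact convex set with nonempty interior. We consider the equation
$$\phi(x)-\lambda\int_X\gamma_\sigma(x-y)\,\phi(y)\,dy=f(x),\qquad x\in X,\tag{4}$$
with *data* $f$, *parameter* $\lambda$ and *width* $\sigma$. Its integral operator $T_\sigma$ has norm at most one on $\mathcal L^2(X)$ and on $\mathcal L^\infty(X)$. So for $|\lambda|<1$ and bounded $f$, there is a unique bounded solution $\phi=\sum_{k\ge0}\lambda^kT_\sigma^kf$. As in [4], we regard $f$ as known and approximate the *integral term* $\phi-f=\lambda T_\sigma\phi$.

Let $h_X(\theta):=\max_{x\in X}x\cdot\theta$ be the support function of $X$. Let $S_X$ be its *surface area measure*, the image on the unit sphere of the area of $\partial X$ under the outer normal map. Its total mass is $|\partial X|$. We define the *boundary length scale* $\ell$ and the *effective dimension* $D$ by
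$$\ell=\ell(X):=\frac{|X|}{|\partial X|},\qquad \frac1D=\frac1{D(X)}:=\max_{|e|=1}\frac1{|\partial X|}\int(e\cdot\theta)^2\,dS_X(\theta).$$
Always $1\le D\le d$. The equality $D=d$ holds when the symmetry group of $X$ acts irreducibly, e.g., for cubes, $\ell_p$-balls and regular simplices. By a theorem of Petty [19], it also holds for the affine image of any convex body that has the least surface area for a given volume.

For the unit cube, $\ell=1/(2d)$. With $\sigma=\ell$, the condition required in [4] becomes $|\lambda|<(\pi/(2d^2))^{d/2}$.

We use standard facts on convex bodies from [20]. Minkowski's first inequality states that $\frac1d\int h_Y\,dS_X\ge|X|^{1-1/d}|Y|^{1/d}$ for convex bodies $X,Y$, with equality for $Y=X$. As $d(t^{1/d}-1)\ge\ln t$, it implies
$$\ln\frac{|Y|}{|X|}\le\frac1{|X|}\int(h_Y-h_X)\,dS_X.\tag{5}$$

Put $u_\sigma:=\gamma_\sigma*1_X$ and $\omega(\sigma):=|X|^{-1}\int_Xu_\sigma$. Thus $\omega(\sigma)$ is the probability that a Gaussian step from a random point of $X$ ends in $X$.

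**Proposition 1** *For every convex body and every $s>0$,*
$$1-\frac s{\sqrt{2\pi}}\le\omega(s\ell)\le\exp\Big(-\frac14\min\{s,D/4\}\Big).$$

**Proof** Let $c(z):=|X\cap(X+z)|/|X|$ and $b(z):=|\partial X|^{-1}\int\max\{0,-z\cdot\theta\}\,dS_X(\theta)$. For a standard Gaussian vector $Z$, we have $\omega(\sigma)=\mathbb E\,c(\sigma Z)$ and $\mathbb E\,b(Z)=1/\sqrt{2\pi}$.

The volume of $X\setminus(X+z)$ is at most $|z|$ times the volume of the projection of $X$ along $z$. By Cauchy's projection formula, $1-c(z)\le b(z)/\ell$, which gives the lower bound.

Inequality (5) for $Y=X\cap(X+z)$ gives $c(z)\le e^{-b(z)/\ell}$. The function $b$ is $D^{-1/2}$-Lipschitz. So the Gaussian concentration inequality [21, Theorem 5.5] yields
$$\omega(s\ell)\le\mathbb E\,e^{-sb(Z)}\le\exp\Big(-\frac s{\sqrt{2\pi}}+\frac{s^2}{2D}\Big).$$
For $s\le D/4$, this is at most $e^{-s/4}$. Finally, $\omega$ is nonincreasing because $X$ is convex. □

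So for large $D$ and $\sigma\gg\ell$, the operator $T_\sigma$ almost annihilates all functions bounded by one. For $\sigma\ll\ell$, the domain has almost no effect.

**Proposition 2** *Let $|\lambda|<1$, and let $f$ have the form (1) with bounded $g_i$ and $|f|\le1$ on $\mathbb R^d$. Then the solution of (4) satisfies*
$$\|\phi-f-\mathcal R_{n,r}\|_X\le(1-|\lambda|)^{-2}\sqrt{\sigma/\ell}.$$

**Proof** Gaussian convolution preserves the form of each term in (1). So the solution $\phi_0=f+\sum_{k\ge1}\lambda^k\gamma_{\sigma\sqrt k}*f$ of the equation on $\mathbb R^d$ satisfies $\phi_0-f\in\mathcal R_{n,r}$. On $X$,
$$|(I-\lambda T_\sigma)(\phi_0-\phi)|=|\lambda\,\gamma_\sigma*(1_{\mathbb R^d\setminus X}\,\phi_0)|\le\frac{1-u_\sigma}{1-|\lambda|}.$$
The inverse of $I-\lambda T_\sigma$ has norm at most $(1-|\lambda|)^{-1}$, and $\|1-u_\sigma\|_X^2\le1-\omega(\sigma)\le\sigma/\ell$. □

It remains to investigate widths comparable with $\ell$.

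## 4 Derivatives of Functions with Accurate Surrogates

We first show that an $\mathcal L^2$-approximation on $X$ forces the derivatives of a Gaussian convolution to stay close to the spaces (2).

Fix a smooth function $\psi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,2/3]$ and to $1$ on $[3/4,\infty)$, with $|\psi^{(i)}|\le(Ci)^{2i}$ for all $i\ge1$ and some $C\ge1$. The usual construction from $e^{-1/t}$ has this property. For $\tau>0$, put $\chi_\tau:=\psi\circ u_\tau$. By convexity, $u_\tau\le1/2$ outside the interior of $X$. So $\chi_\tau$ is smooth and supported in $X$.

**Proposition 3** *There is an absolute constant $C_0$ with the following property. Let $X$ be a convex body, $0<\tau\le\sigma$, $|w|\le1$ and $v=\gamma_\sigma*w$. Let $F$ and $H_l$ be given by (1) and (2). Then for all $l\ge1$,*
$$\frac{\sigma^{2l}}{|X|}\int_X\chi_\tau\operatorname{dist}(\nabla^lv,H_l)^2\le(C_0l)^{5l}\Big(\frac\sigma\tau\Big)^l\,\|v-F\|_X.$$

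**Proof** Define a tensor field and a function, both smooth and supported in $X$, by
$$\Xi:=\chi_\tau P_{H_l^\perp}\nabla^lv,\qquad \zeta:=(-1)^l\sum_{i_1,\dots,i_l}\partial_{i_1}\cdots\partial_{i_l}\Xi_{i_1\dots i_l}.$$
If the $g_i$ are smooth, then $\int F\zeta=\int\langle\nabla^lF,\Xi\rangle=0$. By mollifying the $g_i$, we get $\int F\zeta=0$ in general. Hence
$$\int_X\chi_\tau\operatorname{dist}(\nabla^lv,H_l)^2=\int v\zeta=\int_X(v-F)\zeta\le|X|\,\|v-F\|_X\|\zeta\|_X.$$
The Fourier transforms satisfy $|\hat\zeta(\xi)|\le|\xi|^l\|\hat\Xi(\xi)\|$. So by Plancherel's theorem, $\int\zeta^2\le\int\|\nabla^l\Xi\|^2$, and thus $\|\zeta\|_X\le\sup\|\nabla^l\Xi\|$.

By the chain rule, $\nabla^i\chi_\tau$ is a sum over the partitions of an $i$-element set, of which there are at most $i^i$. By (3), each term has norm at most $(Ci)^{2i}\sqrt{i!}\,\tau^{-i}$. So $\|\nabla^i\chi_\tau\|\le(Cl)^{4l}\tau^{-i}$ for $0\le i\le l$. The Leibniz rule and (3) now give
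$$\|\nabla^l\Xi\|\le\sum_{i=0}^l\binom li\|\nabla^i\chi_\tau\|\,\|\nabla^{2l-i}v\|\le2^l(Cl)^{4l}(2l)^l\,\tau^{-l}\sigma^{-l}.\qquad\square$$

By Holmgren's theorem, a nonzero solution of $q(\partial)w=0$, with $q$ homogeneous, can vanish on a half-space only if $q$ vanishes at the normal of that half-space. We need a stable version with constants independent of the dimension.

**Proposition 4** *For every integer $k\ge1$, every $R>0$ and all $\eta,\delta\in(0,1]$, there are an integer $L$ and $c>0$ such that the following holds in every dimension. Let $|w|\le1$ vanish on $\{z\mid z\cdot\theta>R\}$, where $|\theta|=1$, and let $v=\gamma*w$ satisfy $|v(0)|\ge\delta$. Let the spaces $H_l$ be given by (2), with any $n$ and $r$. If $\operatorname{dist}(\theta^{\otimes k},H_k)\ge\eta$, then $\operatorname{dist}(\nabla^lv(0),H_l)\ge c$ for some $1\le l\le L$.*

**Proof** Choose coordinates $z=(z_1,z')$ with $\theta=e_1$, and write $\gamma(z)=\gamma^{(1)}(z_1)\gamma^{(d-1)}(z')$. Let
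$$q:=P_{H_k^\perp}\theta^{\otimes k}\big/\|P_{H_k^\perp}\theta^{\otimes k}\|^2.$$
This polynomial vanishes on all $V_i$ and satisfies $q(\theta)=1$ and $\|q\|\le1/\eta$. Write $q(\xi)=\sum_{i=0}^k\xi_1^{k-i}q_i(\xi')$. Then $q_0=1$ and $\|q_i\|\le\binom ki/\eta$, so $\sum_i\|q_i\|\le b:=2^k/\eta$.

We solve $q(\partial)\Phi=\gamma$ approximately on the half-space $\Omega:=\{z_1\le R\}$. Define homogeneous polynomials $p_m(\xi')$ of degree $m$ by
$$p_0:=1,\qquad p_m:=-\sum_{i=1}^{\min\{k,m\}}q_i\,p_{m-i}.$$
By induction, $\|p_m\|\le b^m$.

Choose a smooth function $\varphi_0$ supported in an interval $[-R',R']$, with $0\le\varphi_0\le\gamma^{(1)}$ and $\int(\gamma^{(1)}-\varphi_0)\le\delta/4$. Put $\varphi_{m+1}(t):=\int_{-\infty}^t\varphi_m$. Then $\varphi_m\ge0$ and $\int_{-\infty}^R\varphi_m\le(R+R')^m/m!$. For
$$\Phi(z):=\sum_{m=0}^M\varphi_{m+k}(z_1)\;p_m(\partial')\gamma^{(d-1)}(z'),$$
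the recursion gives
$$q(\partial)\Phi=\varphi_0\,\gamma^{(d-1)}+\sum_{m=M+1}^{M+k}\varphi_m\;\tilde p_m(\partial')\gamma^{(d-1)},\qquad \tilde p_m:=\sum_{i=m-M}^{\min\{k,m\}}q_i\,p_{m-i}.$$
Here $\|\tilde p_m\|\le b^m$. By (3),
$$\|q(\partial)\Phi-\gamma\|_{\mathcal L^1(\Omega)}\le\frac\delta4+\sum_{m>M}\frac{(b(R+R'))^m}{\sqrt{m!}}\le\frac\delta2$$
for some $M$ depending only on $k,R,\eta,\delta$.

On $(-\infty,R]$, each $\varphi_{m+k}$ agrees with a smooth compactly supported function. The derivatives of $\gamma^{(1)}$ have the same span as the Hermite functions, and this span is dense in the Schwartz space. So for every $\kappa>0$ there are univariate polynomials $\pi_0,\dots,\pi_M$ such that $\pi_m(\partial)\gamma^{(1)}-\varphi_{m+k}$ and its first $k$ derivatives have $\mathcal L^1(-\infty,R)$-norms at most $\kappa$. For $p(\xi):=\sum_m\pi_m(\xi_1)p_m(\xi')$, we get
$$\|q(\partial)(p(\partial)\gamma-\Phi)\|_{\mathcal L^1(\Omega)}\le\kappa\sum_{m=0}^Mb^{m+1}\sqrt{(m+k)!}.$$
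Choose $\kappa$ so that the right-hand side equals $\delta/4$. The polynomials $\pi_m$ then depend only on $k,R,\eta,\delta$.

As $w$ vanishes outside $\Omega$ and $|\int w\gamma|\ge\delta$, we have $|\int w\,(qp)(\partial)\gamma|\ge\delta/4$. Denoting by $Q_l$ the homogeneous components of $qp$, we can write this as
$$\Big|\sum_{l=k}^L(-1)^l\langle Q_l,\nabla^lv(0)\rangle\Big|\ge\frac\delta4.$$
Both $L$ and the norms $\|Q_l\|$ are bounded in terms of $k,R,\eta,\delta$. Each $Q_l$ is a multiple of $q$, so $Q_l\perp H_l$. The statement follows. □

## 5 Tensor Powers of Normals of Convex Bodies

Propositions 3 and 4 show that an accurate surrogate forces tensor powers of normals of $X$ to lie close to the spaces $H_k$. For the $2d$ normals of the facets of a cube, spaces of dimension $d$ suffice. So we also have to use normals at faces of higher codimension. The next proposition provides a suitable distribution of them.

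We write $t\theta^{k-1}$ for the symmetrization of $t\otimes\theta^{\otimes(k-1)}$.

**Proposition 5** *For every integer $j_0\ge2$, there are $J$, $C$ and $D_1$ with the following property. For every polytope $X$ with nonempty interior and $D\ge D_1$, there are $j\in[j_0,J]$ and random orthonormal vectors $t_1,\dots,t_j$ such that, with $\theta:=t_j$:*

*(i) for every $k\ge1$ and every subspace $G\subseteq\mathcal T^k$,*
$$\mathbb E\sum_{b=1}^j\operatorname{dist}(t_b\theta^{k-1},G)^2\le(j+2)\,\mathbb E\operatorname{dist}(\theta^{\otimes k},G);$$

*(ii) for all orthonormal vectors $e_1,\dots,e_j$, we have $\mathbb E\,[\det(t_a\cdot e_b)]^2\le CD^{-j/2}$;*

*(iii) if $Y\subseteq X$ is measurable, $|Y|\ge\beta|X|>0$, $R>0$, and $\mathcal B$ is a Borel set of unit vectors such that $x\cdot e\le h_X(e)-R\ell$ for all $x\in Y$ and $e\in\mathcal B$, then $\mathbb P(\theta\in\mathcal B)\le C(1+\ln(1/\beta))/R$.*

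**Proof** Rescale $X$ so that $\ell=1$. Let $B$ be the unit ball and $X_t:=X+tB$. By (5), $|X_t|\le e^t|X|$.

For a face $\Gamma$ of codimension $j$, let $N_\Gamma$ be its normal cone and $E_\Gamma$ the $j$-dimensional span of this cone. Define a measure $\nu_j$ on pairs $(p,E)$ by
$$\int\Phi\,d\nu_j:=\sum_{\operatorname{codim}\Gamma=j}\frac{\operatorname{vol}_{d-j}(\Gamma)}{|X|}\int_{N_\Gamma}\Phi(p,E_\Gamma)\,e^{-|p|^2/2}\,dp,$$
and let $m_j$ be its total mass. The sets $\Gamma+N_\Gamma$, including $\Gamma=X$, partition $\mathbb R^d$ up to a null set. Let $p(x)$ be the difference between $x$ and its nearest point in $X$. The map $p$ is Lipschitz, and it is the gradient of the convex function $\frac12\operatorname{dist}(\cdot,X)^2$. In the interior of $\Gamma+N_\Gamma$, its derivative is $P_{E_\Gamma}$.

*Choice of $j$.* For $s>0$, we have
$$W(s):=\frac1{|X|}\int e^{-|p(x)|^2/(2s^2)}\,dx=\sum_jm_js^j.$$
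The bound on $|X_t|$ gives $W(s)\le\int_0^\infty e^{st}\,te^{-t^2/2}\,dt\le2e^{s^2}$.

For a lower bound, let $u:=u_{s/\sqrt2}$. Separating $x$ from $X$ by a hyperplane shows that $u(x)\le e^{-|p(x)|^2/s^2}$. Also $\int u^2=|X|\,\omega(s)$. By Hölder's inequality,
$$|X|=\int u\le\Big(\int u^2\Big)^{1/3}\Big(\int u^{1/2}\Big)^{2/3}\le|X|\,\omega(s)^{1/3}W(s)^{2/3}.$$
So Proposition 1 gives $W(s)\ge e^{s/8}$ for $s\le D/4$.

Fix $s\ge1$ with $e^{s/8}\ge2e\,s^{j_0}+2$, then an integer $J\ge j_0$ with $2^J\ge2e^{4s^2}$, and $D_1>\max\{4s,J\}$. We have
$$\sum_{j<j_0}m_js^j\le s^{j_0}W(1)\le2e\,s^{j_0},\qquad \sum_{j>J}m_js^j\le2^{-J}W(2s)\le1.$$
Hence some $j\in[j_0,J]$ satisfies $m_j\ge1/(Js^J)$.

Draw $(p,E)$ from $\nu_j/m_j$, put $\theta:=p/|p|$, and complete it measurably to an orthonormal basis $t_1,\dots,t_j=\theta$ of $E$. In polar coordinates, we see that $|p|$ is independent of $(\theta,E)$ and has density proportional to $t^{j-1}e^{-t^2/2}$.

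*Proof of (i).* Let $Q$ be a polynomial, and let $\Delta_E$ denote the Laplacian along $E$. For every $s>0$, the vector field $(\nabla Q)(p(x)/s)\,e^{-|p(x)|^2/(2s^2)}$ is Lipschitz and rapidly decreasing. So its divergence has zero integral, which means that
$$\sum_is^{i-1}\int\big(\Delta_EQ(p)-p\cdot\nabla Q(p)\big)\,d\nu_i=0.$$
As $s$ is arbitrary, each of these integrals vanishes.

Take $Q(p):=\|Pp^{\otimes k}\|^2$ with $P:=P_{G^\perp}$. It is homogeneous of degree $2k$, and $\mathbb E|p|^{2k}=(j+2k-2)\,\mathbb E|p|^{2k-2}$. Therefore
$$\mathbb E\,\Delta_EQ(\theta)=2k(j+2k-2)\,\mathbb E\,Q(\theta).$$
Differentiating twice in the direction $t_b$, we get
$$\partial_{t_b}^2Q(\theta)\ge2k^2\|P(t_b\theta^{k-1})\|^2-2k(k-1)\|P\theta^{\otimes k}\|.$$
Sum over $b$ and use $Q(\theta)\le\|P\theta^{\otimes k}\|$. Since $j+2k-2+j(k-1)\le k(j+2)$, this proves (i).

*Proof of (ii).* Let $U:=\operatorname{span}\{e_1,\dots,e_j\}$ and $a(x):=\det(P_U\nabla p(x)|_U)\ge0$. As $[\det(t_a\cdot e_b)]^2=\det(P_UP_E|_U)$, we have
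$$m_j\,\mathbb E\,[\det(t_a\cdot e_b)]^2\le\frac1{|X|}\int a(x)\,e^{-|p(x)|^2/2}\,dx.\tag{6}$$
On a fibre $y+U$ with $y\in U^\perp$, the map $P_Up$ is the gradient of a convex function, and $a$ is its Jacobian. Preimages of points under this map are convex, so it is one-to-one on the set where $a>0$. On this fibre, $|p|$ is at least $|P_Up|$ and also at least $\operatorname{dist}(y,P_{U^\perp}X)$. By a change of variables in almost every fibre, the integral in (6) is at most
$$(4\pi)^{j/2}\int_{U^\perp}e^{-\operatorname{dist}(y,P_{U^\perp}X)^2/4}\,dy=(4\pi)^{j/2}\int_0^\infty\operatorname{vol}_{d-j}(P_{U^\perp}X_t)\,\frac t2\,e^{-t^2/4}\,dt.$$

Consider the body $X_t+\sqrt D\,(B\cap U)$. Each of its fibres over $P_{U^\perp}X_t$ contains a $j$-dimensional ball of radius $\sqrt D$. The mean of $|P_Ue|$ with respect to $dS_X(e)/|\partial X|$ is at most $\sqrt{j/D}$. So (5) gives
$$\operatorname{vol}_j(B\cap U)\,D^{j/2}\operatorname{vol}_{d-j}(P_{U^\perp}X_t)\le\big|X_t+\sqrt D\,(B\cap U)\big|\le e^{t+\sqrt j}\,|X|.$$
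Together with the lower bound on $m_j$, this proves (ii).

*Proof of (iii).* Let $Y'$ be the closed convex hull of $Y$. Then $h_{Y'}\le h_{X_t}$ everywhere, and $h_{Y'}\le h_{X_t}-R$ on $\mathcal B$. Applying (5) to $X_t$ and $Y'$, we obtain
$$R\,S_{X_t}(\mathcal B)\le|X_t|\ln\frac{|X_t|}{|Y'|}\le e^t\big(t+\ln(1/\beta)\big)|X|.$$
The outer normal of $X_t$ at a boundary point $x$ is $p(x)/|p(x)|$. By the coarea formula,
$$m_j\,\mathbb P(\theta\in\mathcal B)\le\frac1{|X|}\int_0^\infty S_{X_t}(\mathcal B)\,e^{-t^2/2}\,dt,$$
and (iii) follows. □

Property (ii) says that the plane $E$ is widely spread. Property (i) says that a subspace containing $\theta^{\otimes k}$ also contains its derivatives along $E$. We now deduce that the powers of $\theta$ are widely spread, too.

**Proposition 6** *Let $A\ge1$, $C>0$, and let $j>4A$ be an integer. There are $\eta_1>0$ and $D_2$ with the following property. Suppose that $D\ge D_2$ and that random orthonormal vectors $t_1,\dots,t_j=\theta$ satisfy (i) and (ii) of Proposition 5. If $H_k\subseteq\mathcal T^k$, $1\le k\le j^2$, are subspaces of dimensions at most $D^A$, then $\mathbb E\operatorname{dist}(\theta^{\otimes k},H_k)\ge\eta_1$ for some $k$.*

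**Proof** Suppose that all these expectations are smaller than $\eta_1$, and put $H_0:=\mathcal T^0$.

We define subspaces $G_k\subseteq\mathcal T^k$ for $k=j,j-1,\dots,0$, starting with $G_j:=H_j$. Given $G_k\subseteq\mathbb R^d\otimes\mathcal T^{k-1}$, let $\Lambda_k$ be the partial trace of $P_{G_k}$ over the first factor. It is a positive semidefinite operator on $\mathcal T^{k-1}$ with trace $\dim G_k$. Let $G_{k-1}$ be the span of its eigenvectors with eigenvalues greater than $D^{1/4}$. Then $\dim G_{k-1}\le D^{-1/4}\dim G_k$. Since $j>4A$, we get $G_0=\{0\}$.

Put $\varepsilon_k:=\mathbb E\operatorname{dist}(\theta^{\otimes k},G_k)$, so that $\varepsilon_j<\eta_1$ and $\varepsilon_0=1$. We claim that for $1\le k\le j$,
$$j^{-j}\varepsilon_{k-1}^{2j}\le\sqrt{j(j+2)\,\varepsilon_k}+\eta_1+\big(CD^{A-j/4}\big)^{1/4}.\tag{7}$$
For sufficiently small $\eta_1$ and large $D$, applying (7) $j$ times gives $\varepsilon_0<1$, which is a contradiction.

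To prove (7), fix $k$ and put
$$\Theta:=P_{G_{k-1}^\perp},\qquad g:=\Theta\,\theta^{\otimes(k-1)},\qquad N:=P_{G_k}(I\otimes\Theta),\qquad s_b:=t_b\theta^{k-1}.$$
We write $z_1\wedge\dots\wedge z_j:=(j!)^{-1/2}\sum_\pi\operatorname{sgn}(\pi)\,z_{\pi(1)}\otimes\dots\otimes z_{\pi(j)}$. The inner product of two such tensors is the determinant of the matrix of inner products of their factors. Consider the random unit vector
$$\Psi:=(t_1\otimes\theta^{\otimes(k-1)})\wedge\dots\wedge(t_j\otimes\theta^{\otimes(k-1)})\in(\mathcal T^k)^{\otimes j}.$$
We estimate $\mathbb E\|N^{\otimes j}\Psi\|$ from both sides.

Pairing with $s_1\wedge\dots\wedge s_j$, whose norm is at most one, gives
$$\|N^{\otimes j}\Psi\|\ge\big|\det\langle t_a\otimes g,P_{G_k}s_b\rangle\big|.$$
For $a<j$, we have $t_a\perp\theta$, and so $\langle t_a\otimes g,s_b\rangle=\delta_{ab}\|g\|^2/k$. Also $\langle t_j\otimes g,s_j\rangle=\|g\|^2$. Thus the matrix $\langle t_a\otimes g,s_b\rangle$ is triangular, with determinant $k^{1-j}\|g\|^{2j}$.

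By Bessel's inequality, the columns of both matrices have norms at most one, and their $b$-th columns differ by at most $\operatorname{dist}(s_b,G_k)$. By Hadamard's inequality, the determinants differ by at most $\sum_b\operatorname{dist}(s_b,G_k)$. Jensen's inequality and (i) now give
$$\mathbb E\|N^{\otimes j}\Psi\|\ge j^{-j}\varepsilon_{k-1}^{2j}-\sqrt{j(j+2)\,\varepsilon_k}.\tag{8}$$

For the upper bound, collect the first factors of the $j$ copies of $\mathcal T^k$. This identifies $(\mathcal T^k)^{\otimes j}$ with $\mathcal T^j\otimes\mathcal T^{j(k-1)}$, and
$$\Psi=(t_1\wedge\dots\wedge t_j)\otimes\theta^{\otimes j(k-1)}.$$
Let $\Pi:=I\otimes P_{H_{j(k-1)}}$. Then $\mathbb E\|\Psi-\Pi\Psi\|\le\eta_1$.

The operator $M:=\Pi(N^*N)^{\otimes j}\Pi$ satisfies $0\le M\le I$. The partial trace of $N^*N$ over the first factor is $\Theta\Lambda_k\Theta\le D^{1/4}I$. Therefore
$$\operatorname{tr}M^2\le\operatorname{tr}M=\operatorname{tr}\big(P_{H_{j(k-1)}}(\Theta\Lambda_k\Theta)^{\otimes j}\big)\le D^{A+j/4}.$$
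Let $\rho:=\mathbb E\,\Psi\Psi^*$, and let $\Psi'$ be an independent copy of $\Psi$. By (ii), $\operatorname{tr}\rho^2=\mathbb E\langle\Psi,\Psi'\rangle^2\le CD^{-j/2}$. By the Cauchy–Schwarz inequality,
$$\mathbb E\|N^{\otimes j}\Pi\Psi\|^2=\operatorname{tr}(M\rho)\le\big(CD^{A-j/4}\big)^{1/2}.$$
Hence $\mathbb E\|N^{\otimes j}\Psi\|\le\eta_1+(CD^{A-j/4})^{1/4}$. With (8), this proves (7). □

Combining the two propositions, we obtain the geometric fact on which our lower bound rests.

**Theorem 1** *For all $A\ge1$ and $\beta\in(0,1]$, there are $K$, $R$, $D_3$ and $\eta>0$ with the following property. Let $X$ be a convex body with $D\ge D_3$, let $Y\subseteq X$ be measurable with $|Y|\ge\beta|X|$, and let $H_k\subseteq\mathcal T^k$, $1\le k\le K$, be subspaces of dimensions at most $D^A$. Then there are $x\in Y$, a unit vector $e$ and $k\le K$ such that*
$$h_X(e)-x\cdot e\le R\ell\qquad\text{and}\qquad\operatorname{dist}(e^{\otimes k},H_k)\ge\eta.$$

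**Proof** First let $X$ be a polytope. Apply Proposition 5 with $j_0:=\lfloor4A\rfloor+1$. Choose $\eta_1$ and $D_3\ge D_1$ so that Proposition 6 holds for all $j\in[j_0,J]$. Put $K:=J^2$ and $\eta:=\eta_1/2$, and choose $R$ so that the bound in (iii) is smaller than $\eta$.

Let $\mathcal B$ be the set of unit vectors $e$ with $\operatorname{dist}(e^{\otimes k},H_k)\ge\eta$ for some $k\le K$. If the statement fails, then (iii) applies to $\mathcal B$. So for all $k\le K$,
$$\mathbb E\operatorname{dist}(\theta^{\otimes k},H_k)\le\eta+\mathbb P(\theta\in\mathcal B)<\eta_1,$$
contrary to Proposition 6.

Now let $X$ be any convex body with $D\ge4$. Volumes are continuous and surface area measures are weakly continuous in the Hausdorff metric. So there is a polytope $X'\supseteq X$ with $|X'|\le2|X|$, $\ell(X')\le2\ell$ and $D(X')\ge D/2\ge\sqrt D$. Apply the first part to $X'$ with $2A$ and $\beta/2$. As $h_X\le h_{X'}$, the statement for $X$ follows after doubling $R$ and $D_3$. □

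## 6 Lower Bounds on Model Complexity of Surrogate Solutions

We can now prove our main result. Its constants are independent of the input dimension, the domain and the data.

**Theorem 2** *For all $A\ge1$ and $\delta\in(0,1)$, there are $\varepsilon>0$ and $D_0$ with the following property. Let $X$ be a convex body of any dimension with $D=D(X)\ge D_0$, and let $\sigma\ge\delta\,\ell(X)$ and $\lambda\in\mathbb R$. Let $\phi$ be a solution of (4) such that, for some $M>0$,*
$$|\lambda\phi|\le M\ \text{ on }X\qquad\text{and}\qquad\|\phi-f\|_X\ge\delta M.$$
*Then for all positive integers $n\le D^A$ and $r\le D^\varepsilon$,*
$$\|\phi-f-\mathcal R_{n,r}\|_X\ge\varepsilon M.$$
*In particular, this bound holds for all one-hidden-layer networks with at most $D^A$ perceptrons.*

**Proof** Let $w:=\lambda\phi/M$ on $X$ and $w:=0$ elsewhere, and put $v:=\gamma_\sigma*w$. Then $v=(\phi-f)/M$ on $X$ and $|v|\le u_\sigma\le1$. So $\delta^2\le\|v\|_X^2\le\omega(\sigma)$. For $D_0>32\ln(1/\delta)$, Proposition 1 gives $\sigma\le8\ln(1/\delta)\,\ell$.

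Put $\tau:=\delta^2\ell/16$. Then $\tau\le\sigma$, and $\sigma/\tau$ is bounded in terms of $\delta$. The subset of $X$ where $|v|\ge\delta/2$ has volume at least $\frac34\delta^2|X|$. By Markov's inequality and Proposition 1, the subset of $X$ where $\chi_\tau<1$ has volume at most $4(1-\omega(\tau))|X|\le\frac14\delta^2|X|$.

Let $K,R,D_3,\eta$ be given by Theorem 1 for $A+1$ and $\beta:=\delta^2/4$. We require $D_0\ge D_3$ and $\varepsilon\le1/K$. Choose $L$ and $c$ so that Proposition 4 holds with the parameters $k$, $R/\delta$, $\eta$, $\delta/2$ for every $k\le K$. All these numbers depend only on $A$ and $\delta$.

Suppose that $\|v-F\|_X<\varepsilon$ for some $F\in\mathcal R_{n,r}$, and let $H_l$ be the spaces (2). For $k\le K$, we have $\dim H_k\le nr^k\le D^{A+1}$. Let
$$Y:=\big\{x\in X\ \big|\ |v(x)|\ge\delta/2,\ \ \sigma^l\operatorname{dist}(\nabla^lv(x),H_l)<c\ \text{ for }1\le l\le L\big\}.$$
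By Proposition 3 and Markov's inequality, $|Y|\ge(\frac12\delta^2-C'\varepsilon)|X|$, where $C'$ depends only on $A$ and $\delta$. We choose $\varepsilon$ so small that $|Y|\ge\beta|X|$.

Theorem 1 provides $x\in Y$, a unit vector $e$ and $k\le K$ with $h_X(e)-x\cdot e\le R\sigma/\delta$ and $\operatorname{dist}(e^{\otimes k},H_k)\ge\eta$. The function $z\mapsto w(x+\sigma z)$ vanishes for $z\cdot e>R/\delta$, and its convolution with $\gamma$ is $z\mapsto v(x+\sigma z)$. By Proposition 4, $\sigma^l\operatorname{dist}(\nabla^lv(x),H_l)\ge c$ for some $l\le L$. This contradicts $x\in Y$. □

The assumption on $\|\phi-f\|_X$ is clearly needed, and Proposition 2 shows that the assumption on $\sigma$ is needed. Nor can $D$ be replaced by $d$. Take the box $[0,1]\times[0,t]^{d-1}$ with $f\equiv1$ and $\lambda=\sigma=1/2$. As $t\to\infty$, the distance of the solution from a single function of $x_1$ tends to zero.

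For a sequence of equations indexed by the dimension, let $n(\varepsilon,d)$ be the least $n$ such that $\|\phi-f-\mathcal R_n\|_X<\varepsilon$.

**Corollary 1** *Let $a,b,\lambda\in(0,1)$. For each $d$, let $X\subset\mathbb R^d$ be any convex body with $D(X)\ge d^a$, let $\sigma=\ell(X)$, and let $f$ be any measurable function with $b\le f\le1$. Then*
$$\lim_{\varepsilon\to0}\ \liminf_{d\to\infty}\ \frac{\ln n(\varepsilon,d)}{\ln d}=\infty.$$
*Thus no bound of the form $n(\varepsilon,d)\le C(\varepsilon)\,d^A$ holds.*

**Proof** The Liouville–Neumann series gives $b\le\phi\le1/(1-\lambda)$. So $\phi-f\ge\lambda b\,u_\sigma$, and by Proposition 1, $\|\phi-f\|_X\ge\lambda b\,\omega(\ell)\ge\lambda b/2$. Apply Theorem 2 with $M=\lambda/(1-\lambda)$, $\delta=b(1-\lambda)/2$ and arbitrary $A$. □

We illustrate the result on the cube, where the growth of the exponent can be determined. Put $\alpha(\varepsilon):=\ln(1/\varepsilon)/\ln\ln(1/\varepsilon)$.

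**Theorem 3** *Let $X=[0,1]^d$, $\sigma=\ell(X)=1/(2d)$, $\lambda=1/2$ and $f\equiv1$. There are absolute constants $c,C,\varepsilon_0>0$ such that for every $\varepsilon\in(0,\varepsilon_0)$ and all $d\ge d_0(\varepsilon)$,*
$$d^{\,c\,\alpha(\varepsilon)}\le n(\varepsilon,d)\le d^{\,C\alpha(\varepsilon)}.$$

**Proof** Let $y_k(t)$ be the probability that a random walk started at $t$, with centered Gaussian steps of variance $\sigma^2$, is in $[0,1]$ after each of its first $k$ steps. Then
$$v:=\phi-1=\sum_{k\ge1}2^{-k}\prod_{i=1}^dy_k(x_i).\tag{9}$$
By (3), $y_k$ is $2d$-Lipschitz. It is symmetric about $1/2$ and log-concave, as convolution preserves log-concavity. Hence it is nondecreasing on $[0,1/2]$. The integral $\int_0^1(1-y_k)$ is at most the expected range of the walk. For $k=1$, this range equals $\sigma\sqrt{2/\pi}$. In general, by Doob's inequality, it is at most $4\sigma\sqrt k=2\sqrt k/d$. Below, $m<d$ is a positive integer.

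*Upper bound.* Let $b_k$ be the Bernstein polynomial of degree $d^6$ of $1-y_k$. On $[0,1]$, we have $0\le b_k\le1$ and $|b_k-(1-y_k)|\le d^{-2}$. So $\mu_k:=d\int_0^1b_k\le3\sqrt k$, and replacing each $y_k$ by $1-b_k$ changes (9) by at most $1/d$.

Expand $\prod_i(1-b_k(x_i))$ and keep the terms with fewer than $m$ factors $b_k$. By the Bonferroni inequalities, the error is at most $B_k(x):=\sum_{|I|=m}\prod_{i\in I}b_k(x_i)$. Counting pairs of sets by the size of their intersection, we get
$$\|B_k\|_X^2\le\sum_{i=0}^m\frac{\mu_k^{2m-i}}{i!\,(m-i)!^2}\le\frac{(2\mu_k)^me^{\mu_k}}{m!}.$$
Therefore $\sum_k2^{-k}\|B_k\|_X\le C_1^mm^{-m/4}$ for an absolute constant $C_1$.

The retained terms form a sum of at most $d^m$ polynomials, each in $m$ variables and of degree at most $md^6$. Polynomials are spanned by powers of linear forms, so each of them is a sum of at most $(md^6+1)^m\le d^{7m}$ ridge functions. Thus $d^{8m}$ ridge functions achieve the error $C_1^mm^{-m/4}+1/d$. For large $d$, this is smaller than $\varepsilon$ for some $m=O(\alpha(\varepsilon))$.

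*Lower bound.* We apply Proposition 3 with $w=1_X\phi/2$, $l=m$ and $\tau:=\sigma/(100m)$. Let
$$\Sigma:=\int_X\chi_\tau\,(\nabla^mv)(\nabla^mv)^*,\qquad \partial_I:=\prod_{i\in I}\partial_i\quad\text{for }|I|=m.$$
Both $v$ and $\chi_\tau$ are invariant under the symmetries of the cube. So $\int\chi_\tau\,\partial_Iv\,\partial_{I'}v$ vanishes for $I\ne I'$, and for $I=I'$ it has a common value $\kappa$. By the min–max principle, $\Sigma$ has at least $\binom dm$ eigenvalues not smaller than $\kappa$. Hence for $\dim H_m\le n\le\frac12\binom dm$,
$$\int_X\chi_\tau\operatorname{dist}(\nabla^mv,H_m)^2=\operatorname{tr}(P_{H_m^\perp}\Sigma)\ge\frac12\binom dm\kappa.\tag{10}$$

To estimate $\kappa$, let $I=\{1,\dots,m\}$ and let $x$ be uniformly distributed in $[0,\sigma]^m\times[0,1]^{d-m}$. On this set, all terms of (9) contribute nonnegatively to $\partial_Iv$. Since $y_1'\ge1/(5\sigma)$ on $[0,\sigma]$,
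$$\partial_Iv(x)\ge\tfrac12(5\sigma)^{-m}\prod_{i>m}y_1(x_i).$$
We have $\mathbb E\prod_{i>m}y_1(x_i)^2\ge1-2d\sigma\sqrt{2/\pi}>0.2$. A union bound over the coordinates gives $\mathbb E(1-u_\tau(x))\le(m/\sigma+d)\tau\le0.015$. So $\chi_\tau(x)<1$ with probability at most $0.06$. Consequently,
$$\kappa\ge\tfrac1{32}\sigma^m(5\sigma)^{-2m},\qquad\text{i.e.,}\qquad \sigma^{2m}\kappa\ge\tfrac1{32}(50d)^{-m}.$$

By (10), the inequality $\binom dm\ge(d/m)^m$ and Proposition 3,
$$\|v-\mathcal R_n\|_X\ge(C_2m)^{-7m}\qquad\text{for }n\le\tfrac12\tbinom dm,$$
where $C_2$ is an absolute constant. The largest $m$ for which the right-hand side exceeds $\varepsilon$ is of order $\alpha(\varepsilon)$, and $\frac12\binom dm\ge d^{m/2}$ for large $d$. □

## 7 Discussion

We proved that the influence of the domain suggested in [4] is real. The quantity governing our lower bound is the spread of the normals of the domain, which is unchanged by rescaling and so is unrelated to volume. Apart from the two degenerate situations, a convex domain of large effective dimension prevents approximation of the integral term of a bounded solution by a fixed polynomial number of ridge units at all accuracies. This remains true for units that are arbitrary functions of $D^\varepsilon$ linear forms.

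The obstruction is specific to the architecture. In (9), each product can be written as $\exp(\sum_i\ln y_k(x_i))$. So the solution in Theorem 3 is approximated uniformly within $\varepsilon$ by $(d+1)\lceil\log_2(1/\varepsilon)\rceil$ ridge units arranged in two hidden layers. On a ball, the solution with constant data is itself a radial function, so Theorem 2 does not extend to general radial units.

For general convex bodies, our proof gives no useful rate at which the exponent grows as $\varepsilon\to0$. We do not know whether the order $\alpha(\varepsilon)$ found for the cube is the smallest possible among bodies with $D=d$. We also leave open the extension to kernels other than the Gaussian.
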